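# The variability of kernel PCA with the Nyström method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström kernel PCA is computed from a random subset of $m$ data points, so its reconstruction error is random. We ask how much this error changes when the subset is drawn again. For every kernel bounded by $B$, every dataset and every number of principal components, we show that its standard deviation is at most $(1+o(1))B\log m/(4\sqrt m)$. Both the logarithm and the constant $1/4$ are attained. We also give a two-sided confidence bound whose width is asymptotically exact. In particular, the sub-Gaussian concentration of the missing mass, which is a special case, does not extend to general kernels. PCA computed from the subset alone behaves differently: the standard deviation of its error can stay bounded away from zero as $m$ grows.

**Keywords:** Kernel methods, Nyström method, PCA, confidence interval, concentration of measure, missing mass

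## 1. Introduction

Kernel PCA finds the directions of largest variance of a dataset after mapping it into a Hilbert space (Schölkopf et al., 1998). With $n$ data points this requires the eigendecomposition of an $n\times n$ matrix. The Nyström method lowers the cost by searching only in the span of $m$ randomly chosen points (Williams and Seeger, 2001).

Hallgren (2021) derived this method for centred data and compared it with *Subset PCA*, which takes its directions from the covariance operator of the $m$ points. That paper shows that the empirical reconstruction error of the Nyström method is never the larger of the two, and that the errors coincide when the number of components $d$ equals $m$.

Both errors depend on the subset. The experiments in that paper report either one draw or an average over a hundred draws, and a practitioner will usually make only one. This suggests a question.

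> *How far can the reconstruction error from one subset be from its average over all subsets? Is the answer the same for the two methods?*

Bounds on the accuracy of the methods do not settle this. When $d$ is comparable to $m$, the distribution-free ones only confine the error to an interval of constant length.

Let $\widetilde R$ be the empirical reconstruction error of Nyström kernel PCA and suppose that $k(x,x)\le B$. We prove that

$$
\sup \operatorname{sd}(\widetilde R)=(1+o(1))\,\frac{B\log m}{4\sqrt m},
$$

where the supremum is over kernels, datasets and $d\le m$. When $1\ll\delta\ll m$, the shortest interval containing $\widetilde R$ with probability $1-3e^{-\delta}$ has worst-case half-length

$$
(1+o(1))\,B\sqrt{\frac{\delta}{8m}}\,\log\frac m\delta .
$$

No assumption is made on the mean of the data, the decay of the eigenvalues or the gaps between them. For Subset PCA no such result is possible. With $d=\lfloor m/2\rfloor$, the presence of a single point in the subset can move its error by a fixed fraction of $B$.

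The paper contains four results.

1. A finite-sample, two-sided confidence bound for the Nyström reconstruction error.
2. A bound on what can be gained by adding points to the subset, however they are chosen.
3. Examples showing that the confidence bound is asymptotically exact.
4. A proof that the error of Subset PCA need not concentrate. The same follows for the true error of standard kernel PCA.

Section 2 discusses previous work and Section 3 gives the background. Section 4 looks at a special case. The confidence bound is in Section 5, its optimality in Section 6 and the comparison with Subset PCA in Section 7. Section 8 concludes, and the appendix contains the proofs.

### Notation

The orthogonal projection onto a subspace $V$ is $P_V$. For a positive operator $G$, the sum of the $d$ largest eigenvalues is $\lambda_{\le d}(G)$. We write $\preceq$ for the order on self-adjoint operators, $x_+$ for $\max\{x,0\}$ and $\operatorname{sd}$ for the standard deviation. The letter $c$ denotes positive absolute constants. Logarithms are natural.

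## 2. Previous work

Most analyses of the Nyström method bound its error from above. Drineas and Mahoney (2005) and Kumar et al. (2012) apply concentration inequalities to a sampled matrix product that dominates the error. Gittens and Mahoney (2016) give bounds in terms of leverage scores and coherence. For kernel PCA, Sterge et al. (2020) and Sterge and Sriperumbudur (2021) give bounds in terms of the spectrum of the covariance operator.

The sampling argument of Frieze et al. (2004) and Deshpande et al. (2006) shows that the expected excess error over full kernel PCA is at most $Bd/m$. See also Swartworth and Woodruff (2024) for $d=1$. We reuse that argument for small $d$.

Hallgren (2021, Theorem 3) states a confidence bound for the excess error. Its proof leaves out the fluctuation of the subset covariance operator, and the bound does not hold as stated. For example, it equals zero when $m=d=1$. Yet if the data are $\pm e_1$ with probability $2/3$ and $\pm e_2$ with probability $1/3$, for orthonormal $e_1,e_2$, the excess is near $1/3$ in a third of the draws. We do not use that bound.

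Epperly and Tropp (2024) estimate the variance of a randomized matrix approximation by the jackknife, and Epperly and Webber (2026) give sharp expected errors for rotation-invariant sketches. We know of no earlier determination of the worst-case variability under subsampling.

The closest results are of three kinds.

- The *empirical* error of standard kernel PCA is concentrated by McDiarmid's inequality (Shawe-Taylor et al., 2005). That argument does not apply here, since replacing one point of the subset can change $\widetilde R$ by a fixed fraction of $B$.
- The missing mass is sub-Gaussian at scale $m^{-1/2}$ (McAllester and Ortiz, 2003; Berend and Kontorovich, 2013). This is a special case of our problem (Section 4).
- With high probability, no direction orthogonal to the subset carries variance above $\mathcal O(B\log m/m)$ (Bach, 2013; Rudi et al., 2015).

The third result can be combined with the Efron–Stein inequality to give the order of our upper bound on the standard deviation. It does not give the constant, nor does it say whether the logarithm is needed. For the constant we control all the large residual eigenvalues at once, by applying Tropp's (2012) trace inequality on an exterior algebra.

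Three further ideas are borrowed. Replacing a function by a Lipschitz one before applying McDiarmid's inequality appears in Combes (2015). The example in Section 6 uses the flat limit of a tight cluster of points (see Barthelmé and Usevich, 2021). The example in Section 7 is in the spirit of Krein's observation that a rank-one perturbation can change a spectral projection in infinitely many dimensions (see Kostrykin and Makarov, 2008).

## 3. Background

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. We fix a dataset with feature vectors $z_i=k(x_i,\cdot)$, $i=1,\dots,n$, such that $\|z_i\|^2\le B$. Any finite list of Euclidean vectors arises in this way from the linear kernel. With $\bar z$ the mean of the data, put

$$
C_n=\frac1n\sum_{i=1}^n z_i\otimes z_i,\qquad C_n'=C_n-\bar z\otimes\bar z ,
$$

so that $0\preceq C_n'\preceq C_n$. The empirical reconstruction error of a subspace $V$ is

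$$
R_n(V)=\operatorname{Tr}(C_n')-\operatorname{Tr}(P_VC_n').
$$

The subset $S$ consists of $m$ indices drawn uniformly, with or without replacement. All three theorems hold for both schemes, and $S$ is the only source of randomness. Let $\mathcal H_S$ be the span of $\{z_r\}_{r\in S}$, with projection $P_S$ and complementary projection $P_S^\perp$.

Nyström kernel PCA selects the subspace $\widetilde V_d$ that minimizes $R_n$ among subspaces of $\mathcal H_S$ of dimension at most $d$. Its error is

$$
\widetilde R=\widetilde R(S)=R_n(\widetilde V_d)=\operatorname{Tr}(C_n')-\lambda_{\le d}(P_SC_n'P_S).
$$

Subset PCA selects the span $\hat V_d^m$ of the $d$ leading eigenvectors of

$$
C_m=\frac1m\sum_{r\in S}(z_r-P_S\bar z)\otimes(z_r-P_S\bar z),
$$

omitting any with eigenvalue zero and breaking ties arbitrarily. Its error is $\hat R=R_n(\hat V_d^m)$.

We write $\widetilde\sigma(d,m)$ and $\hat\sigma(d,m)$ for the suprema of $\operatorname{sd}(\widetilde R)$ and $\operatorname{sd}(\hat R)$ over all $n\ge m$ and all datasets with $B=1$.

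The part of the data missed by the subset is described by the residual operator $P_S^\perp C_nP_S^\perp$. Its non-zero eigenvalues $\mu_1\ge\mu_2\ge\dots$ are those of $\frac1n(K-\widetilde K)$, where $K$ is the kernel matrix and $\widetilde K=K_{nm}K_{mm}^{+}K_{mn}$ is its Nyström approximation. For $\tau>0$ define

$$
h_\tau(S)=\sum_j(\mu_j-\tau)_+=\max_{U\perp\mathcal H_S}\big\{\operatorname{Tr}(P_UC_n)-\tau\dim U\big\}, \tag{1}
$$

where the maximum is over finite-dimensional subspaces.

## 4. Prelude: A special case

Let $e_1,e_2,\dots$ be orthonormal, and let a fraction $p_j$ of the data equal $\pm e_j$, with the two signs equally frequent. If $d=m$, then

$$
\widetilde R=\hat R=\sum_j p_j\,\mathbf 1\{\pm e_j\text{ is not drawn}\}.
$$

This is the missing mass of the distribution $(p_j)$. For sampling with replacement, the inequality of McAllester and Ortiz gives

$$
\mathbb P\big(|\widetilde R-\mathbb E\widetilde R|\ge t\big)\le 2e^{-mt^2}. \tag{2}
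$$

Directions of mass nearly $\log m/m$ can be missed, and yet no logarithm appears in (2). The reason is that a missed direction can only be recovered by drawing it, which is unlikely.

One might expect (2) to hold for every kernel, up to constants. However, the span of the subset can contain directions far from every one of its points. Common points can therefore recover rare directions, and Section 6 shows that this makes (2) fail.

## 5. Variability of Nyström kernel PCA

**Theorem 1 (Confidence bound).** *Let $1\le d\le m$ and $0<\delta\le m$, and let $L\ge2$ be an integer. With probability at least $1-3e^{-\delta}$,*

$$
|\widetilde R-\mathbb E\widetilde R|\le\frac{LB}{L-1}\left(\sqrt{\frac{\delta}{8m}}\,\log\frac{15L^2m}{\delta}+\frac\delta m\right). \tag{3}
$$

*Moreover,*

$$
\operatorname{sd}(\widetilde R)\le\min\left\{\frac{LB}{L-1}\left(\frac{\log(30L^2m)}{4\sqrt m}+\frac{\sqrt2}{m}\right),\ \frac{9Bd}{m}\right\}. \tag{4}
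$$

The bounds do not involve $n$ and can be evaluated before any data are seen. Taking $L=\lceil\log(m/\delta)\rceil$ in (3) and $L=\lceil\log m\rceil$ in (4) gives the upper bounds announced in the introduction.

### Proof outline

1. Show that $h_\tau(S)$ is at most about $Be^{-m\tau/B}$, with an exponential tail.
2. Show that replacing $j$ points of $S$ lowers $\widetilde R$ by at most $j\tau+h_\tau(S)$.
3. Deduce that $\widetilde R$ is within $h_\tau$ of a function that changes by at most $\tau$ per replacement, and apply the method of bounded differences to that function.
4. Optimize over $\tau$. For the standard deviation the best choice is about $B\log m/(2m)$, half of what the largest residual eigenvalue would suggest.

### 5.1 A corollary

The first two steps also limit the benefit of enlarging a uniformly drawn subset.

**Corollary 1.** *Let $1\le j\le m$ and $\delta>0$, and let $L\ge 2$ be an integer. With probability at least $1-e^{-\delta}$,*

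$$
\frac1n\lambda_{\le j}(K-\widetilde K)\le\frac{LB}{(L-1)m}\left(j\log\frac{eLm}{j}+\delta\right).
$$

*On the same event, and for every $d$, adding any $j$ vectors to the subset lowers the reconstruction error by at most this amount.*

The added vectors may be chosen with full knowledge of the data and the subset.

## 6. Optimality of the bound

**Theorem 2 (Optimality).**

*(i) For all $1\le d\le m$, with $\kappa=\min\{d,\sqrt m\}$,*

$$
\widetilde\sigma(d,m)\ge c\,\frac{\kappa}{m}\log\frac{ed}{\kappa}.
$$

*(ii) If $m\to\infty$ and $m^{1-o(1)}\le d\le m$, then*

$$
\widetilde\sigma(d,m)=(1+o(1))\frac{\log m}{4\sqrt m}.
$$

*(iii) Let $\delta\to\infty$ and $\delta/m\to0$, with $d/m$ bounded away from zero. There are datasets for which every interval containing $\widetilde R$ with probability at least $1-3e^{-\delta}$ has half-length at least*

$$
(1-o(1))\sqrt{\frac\delta{8m}}\,\log\frac m\delta .
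$$

*The datasets in (ii) and (iii) have zero mean and $k(x_i,x_i)=1$ for all $i$.*

Together with Theorem 1, this shows that $\widetilde\sigma(d,m)$ has order $d/m$ for $d=\mathcal O(\sqrt m)$. It has order $\log m/\sqrt m$ for $d\ge m^{1/2+\epsilon}$, for any fixed $\epsilon>0$. In the remaining window $d=m^{1/2+o(1)}$ our upper and lower bounds can differ, by a factor $\mathcal O(\log m/\log\log m)$.

The example behind (ii) has many rare directions, each of variance about $\log m/(2m)$. Somewhat more than $\sqrt m$ of them are not drawn. Half of the data form a tight cluster, arranged so that beyond a certain count each further cluster point brings one missed direction into the span. The number of cluster points drawn has standard deviation $\sqrt m/2$. Multiplying by the variance of one direction gives $\log m/(4\sqrt m)$.

## 7. Comparison with Subset PCA

Since $\hat R=\widetilde R$ when $d=m$, the results above cover Subset PCA in that case. For smaller $d$ the methods separate.

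**Theorem 3 (Subset PCA).** *For all $1\le d\le m$,*

$$
\hat\sigma(d,m)\ge c\,\frac{\min\{d,\,m-d\}}{m}.
$$

There is also a separation at $d=1$. Give $\pm e_1$ and $\pm e_2$ frequencies close to $\frac12+m^{-1/2}$ and $\frac12-m^{-1/2}$. By the central limit theorem Subset PCA selects each direction with probability bounded away from zero, so $\hat\sigma(1,m)\ge c/\sqrt m$ for large $m$. The table collects the worst-case standard deviations.

| Components | Nyström kernel PCA | Subset PCA |
|---|---|---|
| $d=1$ | order $1/m$ | at least $c/\sqrt m$ |
| $d=m^\alpha$, $\frac12<\alpha<1$ | order $\log m/\sqrt m$ | at least $c\,m^{\alpha-1}$ |
| $d=\lfloor m/2\rfloor$ | $\sim\log m/(4\sqrt m)$ | order $1$ |
| $d=m$ | $\sim\log m/(4\sqrt m)$ | $\sim\log m/(4\sqrt m)$ |

Theorem 3 has a consequence for standard kernel PCA. Regard the zero-mean dataset in its proof as a population, sampled with replacement. Then Subset PCA is uncentred kernel PCA on $m$ independent observations, and $\hat R$ is its *true* reconstruction error. So the true error can have standard deviation of constant order, although the empirical error always has standard deviation $\mathcal O(m^{-1/2})$.

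The example uses eigenvalues that are extremely close together. It rules out a distribution-free theorem and is not meant to describe typical data. Theorem 1 shows that no such degeneracy can affect the empirical error of the Nyström method to the same extent.

## 8. Conclusion

We have determined the worst-case variability of the Nyström reconstruction error, including the leading constant. It exceeds that of the missing mass by a logarithmic factor and tends to zero uniformly in the number of components. Subset PCA has no such guarantee. This gives a reason to prefer the Nyström method beyond its smaller error: a single run is representative of the average.

Two questions remain. We have not found the exact order of $\widetilde\sigma(d,m)$ throughout the window $d=m^{1/2+o(1)}$. We also do not know whether the logarithm occurs for the Gaussian kernel.

## Appendix A. Proofs

By scaling we take $B=1$ unless stated otherwise.

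We use the following coupling. Draw $m$ indices with replacement, discard repeats, and complete the result uniformly at random to a set of size $m$. This set is uniformly distributed and contains the original draws. Hence, for a quantity that decreases as the span grows, upper bounds on its tails and moments pass from sampling with replacement to sampling without.

**Lemma 1 (Residual spectrum).** *Let $L\ge2$ be an integer and let $s>0$. Put $m'=m(1-1/L)$ and $\tau=s/m'$. Then*

$$
\mathbb E\exp\{m'h_\tau(S)\}\le\exp\{Lme^{-s}\}.
$$

*Proof.* We first prove a bound that depends on the size of the dataset. Fix vectors $y_1,\dots,y_N$ of norm at most one, where $N\ge m$. Let $W$ be their span and $\Gamma=\frac1N\sum_i y_i\otimes y_i$. For a collection $\mathcal I$ of $m$ indices put

$$
\Psi(\mathcal I)=\max_{U\perp\{y_i:\,i\in\mathcal I\}}\big\{m\operatorname{Tr}(P_U\Gamma)-s\dim U\big\}.
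$$

As in (1), the maximum is attained by a spectral subspace of the residual operator, which lies in $W$. We claim that for uniformly drawn indices

$$
\mathbb E\,e^{\Psi(\mathcal I)}\le(1+e^{-s})^N. \tag{5}
$$

By the coupling we may assume that they are drawn with replacement.

For a self-adjoint operator $G$ on $W$, let $G^\wedge$ act on the exterior algebra of $W$ by

$$
G^\wedge(u_1\wedge\dots\wedge u_j)=\sum_{a=1}^j u_1\wedge\dots\wedge Gu_a\wedge\dots\wedge u_j ,
$$

and by zero on scalars. The map $G\mapsto G^\wedge$ is linear. Wedge products of eigenvectors show that $G^\wedge$ is self-adjoint, and that its eigenvalues are the sums over all subsets of the eigenvalues of $G$. The largest is the sum of the positive eigenvalues of $G$. Hence, for every subspace $U\subset W$,

$$
\operatorname{Tr}\exp(G^\wedge)\ge\exp\operatorname{Tr}(P_UG). \tag{6}
$$

Let $Y_r=(y_{i_r}\otimes y_{i_r})^\wedge$, where $i_r$ is the $r$th draw. Its eigenvalues are $0$ and $\|y_{i_r}\|^2$, so $0\preceq Y_r\preceq I$. Also $\mathbb EY_r=\Gamma^\wedge$. For $\theta>0$ and $\gamma=1-e^{-\theta}$, convexity gives $e^{-\theta Y_r}\preceq I-\gamma Y_r$. Therefore

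$$
\log\mathbb E e^{-\theta Y_r}\preceq\mathbb Ee^{-\theta Y_r}-I\preceq-\gamma\Gamma^\wedge .
$$

For a fixed symmetric matrix $H$ and independent bounded symmetric matrices $X_r$, Lemma 3.4 of Tropp (2012) gives

$$
\mathbb E\operatorname{Tr}\exp\Big(H+\sum_rX_r\Big)\le\operatorname{Tr}\exp\Big(H+\sum_r\log\mathbb Ee^{X_r}\Big).
$$

Take $H=(m\gamma\Gamma-sI)^\wedge$ and $X_r=-\theta Y_r$, and put $G=m\gamma\Gamma-sI-\theta\sum_r y_{i_r}\otimes y_{i_r}$. Since the trace exponential is monotone,

$$
\mathbb E\operatorname{Tr}\exp(G^\wedge)\le\operatorname{Tr}\exp\big((-sI)^\wedge\big)=(1+e^{-s})^{\dim W}\le(1+e^{-s})^N .
$$

If $U$ is orthogonal to the drawn vectors, then $\operatorname{Tr}(P_UG)=m\gamma\operatorname{Tr}(P_U\Gamma)-s\dim U$. Applying (6) and letting $\theta\to\infty$ proves (5).

We now remove the dependence on the size of the dataset. We may again assume that $S$ is drawn with replacement. Let $N=Lm$, and let $y_1,\dots,y_N$ be independent uniform draws from the dataset, the first $m$ of which form $S$. By exchangeability and (5) for sampling without replacement,

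$$
\mathbb E\,e^{\Psi(\{1,\dots,m\})}\le(1+e^{-s})^N\le\exp\{Lme^{-s}\}.
$$

Let $U$ attain the maximum in (1). It depends only on $y_1,\dots,y_m$, and

$$
\Psi(\{1,\dots,m\})\ge\frac mN\sum_{i>m}\|P_Uy_i\|^2-s\dim U .
$$

Given $y_1,\dots,y_m$, the right side has expectation $m'\operatorname{Tr}(P_UC_n)-s\dim U=m'h_\tau(S)$. The conditional Jensen inequality completes the proof. ∎

**Lemma 2 (Adding vectors).** *Let $V$ have dimension at most $d$ and lie in the span of $\mathcal H_S$ and $j$ further vectors. Then, for every $\tau>0$,*

$$
\widetilde R(S)-R_n(V)\le\lambda_{\le j}(P_S^\perp C_nP_S^\perp)\le j\tau+h_\tau(S).
$$

*Proof.* Write the enlarged span as $\mathcal H_S\oplus U$, with $U\perp\mathcal H_S$ and $\dim U\le j$. Let $A=(C_n')^{1/2}$. For any orthogonal projection $P$, the operators $PC_n'P$ and $APA$ have the same non-zero eigenvalues. Thus

$$
\operatorname{Tr}(P_VC_n')\le\lambda_{\le d}(AP_SA+AP_UA)\le\lambda_{\le d}(P_SC_n'P_S)+\operatorname{Tr}(P_UC_n').
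$$

The last term is at most $\operatorname{Tr}(P_UC_n)\le\lambda_{\le j}(P_S^\perp C_nP_S^\perp)$. The second inequality of the lemma follows from (1). ∎

### Proof of Theorem 1

Let $m'$, $s$ and $\tau$ be as in Lemma 1. Regard subsets as multisets, and let $\rho(S,S')$ be the least number of replacements that turn $S$ into $S'$. Define

$$
F(S')=\max_S\big\{\widetilde R(S)-h_\tau(S)-\tau\rho(S,S')\big\}.
$$

One replacement changes $F$ by at most $\tau$. Lemma 2 gives $F\le\widetilde R$, and the choice $S=S'$ gives $F\ge\widetilde R-h_\tau$. So

$$
\widetilde R=F+\eta,\qquad0\le\eta\le h_\tau .
$$

Reveal the draws one at a time. Given the earlier draws, the subsets arising from two values $a,b$ of the next draw can be coupled to differ by at most one replacement. With replacement, use the same later draws. Without replacement, interchange $a$ and $b$ in the later draws. Each martingale increment of $F$ therefore has conditional range at most $\tau$. By the Azuma–Hoeffding inequality (McDiarmid, 1989) and the orthogonality of the increments,

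$$
\mathbb P\Big(|F-\mathbb EF|>\tau\sqrt{m\delta/2}\Big)\le2e^{-\delta},\qquad\operatorname{sd}(F)\le\tau\sqrt m/2 .
$$

Lemma 1 gives $m'\,\mathbb E\eta\le Lme^{-s}$ and $\mathbb P(m'\eta>Lme^{-s}+t)\le e^{-t}$ for $t\geq 0$. It follows that

$$
\mathbb P\big(m'|\eta-\mathbb E\eta|>Lme^{-s}+\delta\big)\le e^{-\delta},\qquad m'(\mathbb E\eta^2)^{1/2}\le Lme^{-s}+\sqrt2 .
$$

For $0<u<Lm$, the choice $s=\log(Lm/u)$ gives $su+Lme^{-s}=u\log(eLm/u)$. Taking $u=\sqrt{m\delta/2}$ proves (3), since $2e^2<15$. Taking $u=\sqrt m/2$ proves the first bound in (4).

For the second bound, let $(\lambda_j,\phi_j)$ be the $d$ leading eigenpairs of $C_n'$, omitting zero eigenvalues. Let $\Delta\ge0$ be the excess of $\widetilde R$ over the error of full kernel PCA. Evaluating the quadratic form of $AP_SA$ on the $\phi_j$ gives

$$
\Delta\le\sum_j\lambda_j\|P_S^\perp\phi_j\|^2 .
$$

Given $q$ independent draws $y_1,\dots,y_q$, the vector $(q\lambda_j)^{-1}\sum_r\langle y_r-\bar z,\phi_j\rangle y_r$ lies in their span. It has mean $\phi_j$ and mean squared error at most $1/(q\lambda_j)$. So the expected excess from $q$ draws is at most $d/q$.

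For $m\ge3$, a sample with replacement contains three independent blocks of size $q=\lfloor m/3\rfloor\ge m/5$. The excess $\Delta$ is at most that of each block, so $\mathbb P(\Delta>t)\le(d/(qt))^3$. Integrating gives $\mathbb E\Delta^2\le3(d/q)^2\le(9d/m)^2$. The coupling extends this to sampling without replacement. For $m\le2$ the bound is trivial. ∎

### Proof of Corollary 1

Take $s=\log(Lm/j)$ in Lemma 1. With probability at least $1-e^{-\delta}$ we have $m'h_\tau(S)\le j+\delta$. Both statements now follow from Lemma 2. ∎

### Proof of Theorem 2

We first reduce the problem to an urn model. Let $J\ge1$ and $M\ge0$ be integers, and let $0<p\le1/(4J)$. Perform $m$ independent trials with the following outcomes:

- *cluster*, with probability $1/2$;
- *atom $j$*, with probability $p$, for each $j=1,\dots,J$;
- *centre*, with the remaining probability, which is at least $1/4$.

Let $T$ be the number of cluster outcomes and $J_0$ the number of atoms that never occur. Put

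$$
R^*=p\,\big(J_0-(T-M)_+\big)_+ .
$$

**Lemma 3 (Urn model).** *Let $d\ge J+1$ and $\zeta>0$. There is a zero-mean dataset of unit vectors, and a coupling, such that*

$$
\mathbb P(|\widetilde R-R^*|>\zeta)\le(3/4)^m+\zeta .
$$

*Proof.* Let $e_0,\dots,e_{M+J}$ be orthonormal and put $w(t)=\sum_{i=0}^{M+J}t^ie_i$. For $n$ divisible by four, form a dataset in which each vector occurs equally often with each sign, as follows.

- The cluster consists of $\pm w(\epsilon a)/\|w(\epsilon a)\|$ for $a=1,\dots,n/4$.
- Atom $j$ consists of copies of $\pm e_{M+j}$, with total frequency $p_n=2\lfloor np/2\rfloor/n$.
- The centre consists of the remaining points, which are copies of $\pm e_0$.

Fix $n$, and fix a subset that contains a centre point and whose $T$ cluster points have distinct parameters $a_1,\dots,a_T$. Let $i_1<\dots<i_Q$ index the basis vectors that were not drawn. Then $Q=M+J_0$, and the first $M$ of these indices are $1,\dots,M$.

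Modulo the drawn basis vectors, the cluster points are proportional to the rows of the $T\times Q$ matrix $(a_r^{i_l}\epsilon^{i_l})$. Every square submatrix of $(a_r^{i_l})$ is a generalized Vandermonde matrix with distinct positive nodes, and is therefore invertible.

If $T\ge Q$, the rows span all $Q$ coordinates. If $0<T<Q$, multiply on the left by the inverse of the block formed by the first $T$ columns. That block becomes the identity. The entry in row $l\le T$ and column $l'>T$ becomes a constant times $\epsilon^{i_{l'}-i_l}$, which tends to zero with $\epsilon$.

In all cases, as $\epsilon\to0$, the projection $P_S$ converges to the projection onto the drawn basis vectors together with the first $\min\{T,Q\}$ undrawn ones. At the same time,

$$
C_n'=C_n\to(1-Jp_n)\,e_0\otimes e_0+p_n\sum_{j=1}^Je_{M+j}\otimes e_{M+j}.
$$

The limit has rank at most $J+1\le d$. Hence $\widetilde R\to p_n(J_0-(T-M)_+)_+$.

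As $n\to\infty$, under either sampling scheme, the law of the outcomes converges to that of the $m$ trials. The probability that two cluster points share a parameter tends to zero. In the trials, the centre is missed with probability at most $(3/4)^m$. It remains to choose $n$ large and then $\epsilon$ small. ∎

We apply the lemma with $\zeta=e^{-m}$, which makes its errors negligible below. Write $\nu=\mathbb EJ_0=J(1-p)^m$. Indicators of empty cells are negatively associated, so the Chernoff bounds apply to their sum (Dubhashi and Ranjan, 1998):

$$
\mathbb P(|J_0-\nu|\ge t)\le2\exp\{-t^2/(3\nu)\},\qquad0\le t\le\nu. \tag{7}
$$

We also use an elementary fact. If $\mathbb P(X\le u)\geq\pi$ and $\mathbb P(X\ge u+t)\geq\pi$, comparison with an independent copy gives

$$
\operatorname{sd}(X)\ge\pi t. \tag{8}
$$

*Part (i).* First let a fraction $1/(m+1)$ of the data equal $\pm e_1$, and let the rest equal zero. The error is $1/(m+1)$ if $\pm e_1$ is missed and zero otherwise. As $n\to\infty$, the probability of a miss tends to a number in $[1/e,1/2]$. The two methods agree on this dataset, so

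$$
\widetilde\sigma(d,m)\ge\frac1{5m},\qquad\hat\sigma(d,m)\ge\frac1{5m}. \tag{9}
$$

Since $\kappa\log(ed/\kappa)\le d$, this proves (i) for bounded $d$. We may therefore assume that $d$, and hence $m$ and $\kappa$, exceed a large constant. Take

$$
J=\Big\lfloor\frac{\sqrt{d\kappa}}8\Big\rfloor,\qquad p=\frac1{2m}\log\frac{ed}\kappa,\qquad M=\Big\lfloor\frac m2\Big\rfloor .
$$

Then $J+1\le d$, and $Jp\le d/(8m)$ because $\log(ex)\le2\sqrt x$. Also $\nu=(1+o(1))\kappa/(8\sqrt e)$ as $d\to\infty$, so $\kappa/16\le\nu\le\kappa/8$.

By (7), with probability close to one, $\kappa/32\le J_0\le\sqrt m/4$. On this event $R^*\ge p\kappa/32$ if $T\le M$, and $R^*=0$ if $T\ge M+\sqrt m/4$. By the central limit theorem, each of these conditions on $T$ has probability at least $1/4$. Lemma 3 and (8) give $\widetilde\sigma(d,m)\ge cp\kappa$.

*Parts (ii) and (iii).* For (ii) set $\delta=1$. In both parts put $\kappa=\sqrt{m\delta}$ and $x=d/\kappa$. Then $x\to\infty$ and $\log x\sim\frac12\log(m/\delta)$. Take

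$$
J=\Big\lfloor\frac d{4\log x}\Big\rfloor,\qquad p=\frac{\log x-2\log\log x}{m},\qquad M=\Big\lfloor\frac{m-\nu}2\Big\rfloor .
$$

Eventually $J+1\le d$ and $Jp\le1/4$. Since $mp^2\to0$, we have $\nu\sim\frac14\kappa\log x$. In particular $\kappa=o(\nu)$ and $\nu=o(m)$.

Let $r_0=p(\nu+M-m/2)$. If $|T-m/2|+|J_0-\nu|\le\nu/4$, then $0\le T-M\le J_0$, and so

$$
R^*=r_0+p(J_0-\nu)-p(T-m/2). \tag{10}
$$

For each fixed $\beta>0$, inequality (7) gives

$$
\mathbb P(|J_0-\nu|\ge\beta\kappa)\le2\exp\{-\beta^2\delta m/(3\nu)\}=o(e^{-\delta}). \tag{11}
$$

In part (ii), identity (10) holds with probability tending to one. By (11), Lemma 3 and the central limit theorem, $2(\widetilde R-r_0)/(p\sqrt m)$ converges in law to a standard normal variable. The variance is lower semicontinuous under convergence in law, so

$$
\operatorname{sd}(\widetilde R)\ge(1-o(1))\frac{p\sqrt m}{2}=(1-o(1))\frac{\log m}{4\sqrt m}.
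$$

Theorem 1 gives the matching upper bound.

In part (iii), fix $0<\beta<1/3$. The moderate deviation principle for the binomial distribution (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives, for each sign,

$$
\mathbb P\Big(\pm(T-m/2)\ge(1-\beta)\kappa/\sqrt2\Big)=\exp\{-(1+o(1))(1-\beta)^2\delta\}.
$$

The function $R^*$ is non-increasing in $T$ and non-decreasing in $J_0$. By (10) and (11), each of the two events

$$
\pm(R^*-r_0)\ge(1-3\beta)\,p\kappa/\sqrt2
$$

eventually has probability above $4e^{-\delta}$. By Lemma 3, an interval containing $\widetilde R$ with probability $1-3e^{-\delta}$ must then have half-length at least $(1-3\beta)p\kappa/\sqrt2-e^{-m}$. Finally, $p\kappa/\sqrt2\sim\sqrt{\delta/(8m)}\log(m/\delta)$, and $\beta$ is arbitrary. ∎

### Proof of Theorem 3

Let $r=\min\{d,m-d\}$. By (9) we may assume that $r$ exceeds a large constant. We construct an example with $B=2$, which can then be rescaled.

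*The dataset.* Let $J=\lfloor r/4\rfloor$, and let $q\ge2m^2$ be a large integer. Take orthonormal vectors $e_1,\dots,e_{Jq}$ and $f_1,\dots,f_q$. Divide $1,\dots,Jq$ into $J$ consecutive blocks of length $q$. Call the last index of each block *heavy* and the others *light*. Let $\chi_i=1$ for heavy indices and $\chi_i=-1$ for light ones, and put $\xi=J(1-(1-1/m)^m)$.

The dataset has the following frequencies, each divided equally between the two signs.

| Vector | Frequency |
|---|---|
| $(1+\epsilon^{4i})^{1/2}e_i$, $i$ heavy | $1/m$ |
| $(1-\epsilon^{4i})^{1/2}e_i$, $i$ light | $1/(m(q-1))$ |
| $\sqrt2f_l$ | $(d-\xi)/(mq)$ |
| $w=\sum_{i=1}^{Jq}\epsilon^ie_i$ | $1/m$ |
| $0$ | the remainder |

The first four rows have total frequency at most $(2J+d+1)/m\le1$. All frequencies are rational, so they are realized for arbitrarily large $n$. Letting $n\to\infty$, it suffices to treat sampling with replacement.

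*Three counts.* Let $X$ be the number of distinct heavy indices drawn, and $Y$ the number of draws of the $f_l$. Let $Z$ be the number of blocks that receive exactly two draws, one light and one heavy. Then

$$
\mathbb EX=\xi,\qquad\mathbb EY=d-\xi,\qquad\mathbb EZ=J\Big(1-\frac1m\Big)\Big(1-\frac2m\Big)^{m-2}\ge\frac J8 .
$$

The binomial variable $Y$ has variance at most $\min\{d,m-d+\xi\}\le2r$. Redrawing one point changes $X$ and $Z$ by at most two, and does so with probability at most $4J/m$. By the Efron–Stein inequality their variances are also at most $2r$.

Choose $q$ so large that, with probability at least $0.99$, no light index and no $f_l$ is drawn twice. By Chebyshev's inequality there is then an event $\mathcal E$, of probability at least $0.9$, on which there are no such repeats and $X,Y,Z$ are all within $10\sqrt r$ of their means. We work on $\mathcal E$. There are finitely many possible samples, so the limits as $\epsilon\to0$ below are uniform over them.

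*Reduction to a spectral projection.* Let $Q$ project onto $\hat V_d^m$, and let $\Pi$ project onto the span of the heavy $e_i$. As $\epsilon\to0$, the operator $C_n'=C_n$ converges to $\Pi/m$ plus a positive operator of norm at most $2/q\le m^{-2}$. For small $\epsilon$, therefore,

$$
m\hat R=m\operatorname{Tr}(C_n)-\operatorname{Tr}(Q\Pi)+\mathcal O(1). \tag{12}
$$

Let $n_i$ count the draws of index $i$, and $n_0$ the draws of $\pm w$. Then

$$
mC_m=\sum_{i\ge1}n_i(1+\chi_i\epsilon^{4i})\,e_i\otimes e_i+2\sum_{l\text{ drawn}}f_l\otimes f_l+n_0\,w\otimes w .
$$

Let $Q_+$ be the spectral projection of $mC_m$ for the interval $(1,\infty)$. If $n_0=0$, it projects onto the drawn heavy $e_i$ and the drawn $f_l$. In that case its rank is $X+Y$ and

$$
\operatorname{Tr}(Q_+\Pi)=X. \tag{13}
$$

If $n_0\ge1$, its rank is $X+Y$ or $X+Y+1$ by interlacing. The ranges of $Q$ and $Q_+$ are nested, so in both cases

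$$
|\operatorname{Tr}(Q\Pi)-\operatorname{Tr}(Q_+\Pi)|\le|d-X-Y|+1=\mathcal O(\sqrt r). \tag{14}
$$

*The effect of $w$.* Suppose that $n_0\ge1$. Take a block counted by $Z$, with drawn light index $a$ and heavy index $b>a$. No index strictly between them is drawn. We show that $Q_+e_b\to0$ as $\epsilon\to0$.

For $y\in[1/2,2]$, put

$$
\mu=1-y\epsilon^{2a+2b},\qquad g_i=n_i(1+\chi_i\epsilon^{4i})-\mu .
$$

The following hold uniformly in $y$ as $\epsilon\to0$.

- If $n_i\ne1$, then eventually $|g_i|\ge1/2$.
- If $n_i=1$ and $i\le a$, then $g_i\sim\chi_i\epsilon^{4i}$.
- If $n_i=1$ and $i\ge b$, then $g_i\sim y\epsilon^{2a+2b}$.

The vector $v=\sum_{i\ge1}\epsilon^ig_i^{-1}e_i$ satisfies

$$
(mC_m-\mu I)v=n_0\,\Phi(y)\,w,\qquad\Phi(y)=\frac1{n_0}+\sum_{i\ge1}\frac{\epsilon^{2i}}{g_i}.
$$

The terms $i=a$ and $i=b$ dominate, and $\epsilon^{2a}\Phi(y)\to-1+1/y$ uniformly. For small $\epsilon$, the continuous function $\Phi$ therefore has a zero in $[1/2,2]$. At this zero $v$ is an eigenvector with eigenvalue $\mu<1$, so $Q_+v=0$.

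The coordinate $v_b$ is positive and has order $\epsilon^{-2a-b}$. Coordinates with $i<b$ are $\mathcal O(\epsilon^{-3a})$, and those with $i>b$ are $\mathcal O(\epsilon^{1-2a-b})$. Hence $v/\|v\|\to e_b$, and $Q_+e_b\to0$ as claimed.

For a heavy index $i$ that is not drawn, $Q_+\preceq mC_m$ gives $\|Q_+e_i\|^2\le n_0\epsilon^{2i}\to0$. Consequently, for small $\epsilon$,

$$
\operatorname{Tr}(Q_+\Pi)\le X-Z+1\qquad\text{when }n_0\ge1. \tag{15}
$$

*Conclusion.* By (12)–(15), every value of $m\hat R$ on $\mathcal E\cap\{n_0\ge1\}$ exceeds every value on $\mathcal E\cap\{n_0=0\}$ by at least $J/8-\mathcal O(\sqrt r)\ge cr$. Since $\mathbb P(n_0=0)=(1-1/m)^m\in[1/4,1/2]$, both events have probability at least $0.15$. The theorem follows from (8). ∎
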